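# Single Index Regression under Dependent Left Truncation with an Unknown Symmetric Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single index model when the response is left-truncated by a variable that depends on it. No parametric form is imposed on the copula of the two variables or on their margins. We assume instead that the copula is symmetric and that the truncation variable is stochastically smaller than the response. We prove that the truncated data then determine the whole joint law, including its unobservable part, whenever the true copula density is totally positive, or analytic, or smooth and generic. Under support and regularity conditions, we construct $\sqrt n$-consistent and asymptotically normal estimators of the response distribution, the truncation probability and the index. Counterexamples show that neither the stochastic ordering nor the exclusion of exceptional copulas can be dropped.

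**Keywords:** Single index model, dependent truncation, exchangeable copula, nonparametric identification, total positivity

## 1. Introduction

A regression on many covariates becomes tractable when they act on the mean through one linear combination. This gives the single index model

$$Y=g(\theta_0^TX)+\epsilon,\qquad E(\epsilon\mid X)=0,\tag{1.1}$$

in which $X\in\mathbb R^d$, the link $g$ is unknown and $\|\theta_0\|=1$. For complete data, $\sqrt n$-consistent estimators of $\theta_0$ were given by Ichimura [9] and Härdle et al. [7].

Under left truncation, $(X,Y,T)$ is recorded only if $T\le Y$. When $T$ is independent of $(X,Y)$, the resulting bias can be removed with the product-limit estimator (Lynden-Bell [11], Woodroofe [21]). Kong, Zhang and Dai [10] applied this approach to (1.1). They closed by asking for an extension in which $T$ and $Y$ are linked by a copula.

Since the region $\{T>Y\}$ is never seen, some assumption must connect it to the data; see Vakulenko-Lagun et al. [17]. The usual choice is a parametric copula family, as in Chaieb et al. [2], Ding [5], Emura and Wang [6] and Moreira et al. [12]. Chiou et al. [4] used a structural transformation model. Wang et al. [19, 20] required covariates or proxies that account for the dependence. Chen et al. [3] and Zhang et al. [22] allowed unknown selection on the response, but with errors independent of $X$, which (1.1) does not provide.

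In this paper the parametric family is replaced by one qualitative property, the symmetry of the copula. It is shared by the Gaussian, Student, Plackett and all Archimedean copulas, and it leaves a function of two variables unspecified. We also assume that $T$ is stochastically smaller than $Y$. The joint law is then symmetric about an unknown curve inside the observable region, and the missing part is the mirror image of an observed part. We show that this curve can be recovered from the data, at rate $\sqrt n$. This yields an extension of the kind requested in [10] that needs neither a parametric copula nor independent errors.

The closest result known to us is Proposition 1 of Tenzer, Mandel and Zuk [15]. It states that if the pair $(T,Y)$ itself is exchangeable, the pooled sample estimates the common margin. There the margins are equal and the curve is the known line $t=y$. Here the margins are different and unknown, and locating the curve is the main problem. The idea of undoing truncation by a symmetry also underlies the trimmed estimators of Powell [14] and Honoré [8], where the symmetry is known up to a finite-dimensional parameter.

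Section 2 sets out the framework and the estimators. Section 3 states the theorems, and Section 4 gives examples and counterexamples. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Preliminary

### 2.1. Background for dependently truncated data

Let $F$, $G$ and $H$ be the distributions of $Y$, $T$ and $(X,Y)$. Write $a_F,b_F$ and $a_G,b_G$ for the endpoints of the supports of $F$ and $G$, and put $\alpha=P(T\le Y)$.

The sample $(X_i,Y_i,T_i)$, $1\le i\le n$, is i.i.d. with law $P^*=P(\cdot\mid T\le Y)$ and has empirical measure $P_n^*$. The $Y$-margins of these measures are $F^*$ and $F_n^*$. A product of two intervals refers to $(T,Y)$, in that order. We write $Q\varphi=\int\varphi\,dQ$ for a measure $Q$.

Let $\mu$ be the law of $(G(T),F(Y))$ and let $c$ be its density, the copula density. Put

$$\tau=G^{-1}\circ F .$$

If $c$ is symmetric, then for all intervals $A,B\subset(a_F,b_F)$,

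$$P(\tau(A)\times B)=P(\tau(B)\times A).\tag{2.1}$$

Thus the law of $(T,Y)$ is invariant under the reflection $(t,y)\mapsto(\tau(y),\tau^{-1}(t))$. We call its fixed curve $t=\tau(y)$ the *axis*.

If $G>F$, then $\tau(y)<y$. Hence (2.1) also holds for $P^*$ when $A$ and $B$ lie in a short common interval. These observable identities are our source of information about $\tau$.

### 2.2. Estimators

Choose *main knots* $z_1<\dots<z_{L-1}$ in $(a_F,b_F)$, with $L\ge3$, such that

$$\tau(z_{l+1})<z_{l-1},\qquad 1\le l\le L-1.\tag{2.2}$$

Here $z_0=a_F$, $z_L=b_F$ and $\tau(z_L)=b_G$. Under the conditions of Theorem 3.2, any sufficiently fine choice works; see Remark 3.2.

Fix a sequence that is dense in $(a_F,b_F)$, and add its first $r\ge0$ terms as extra knots. Denote all the knots by $y_1<\dots<y_{k-1}$. They do not change with $n$. For a vector $\mathbf t=(t_1\le\dots\le t_{k-1})$, put

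$$I_j=(t_{j-1},t_j],\qquad J_j=(y_{j-1},y_j],\qquad t_0=y_0=-\infty,\quad t_k=y_k=\infty.$$

Let $\mathcal E$ be the set of pairs $i<j$ such that at most one of $y_i,\dots,y_{j-1}$ is a main knot.

**Stage 1: the axis.** Let $\mathcal T_n$ be the set of vectors $\mathbf t$ whose coordinate at the knot $z_{l+1}$ is at most $z_{l-1}$ for $1\le l\le L-2$, with $z_0$ replaced by $\min_iY_i$. Let $\hat{\mathbf t}$ minimize over $\mathcal T_n$ the Euclidean norm of

$$\Delta_n(\mathbf t)=\big(P_n^*(I_i\times J_j)-P_n^*(I_j\times J_i)\big)_{(i,j)\in\mathcal E}.$$

Between knots we match quantiles within a block. For $y\in J_j$, set

$$\hat\tau(y)=\inf\Big\{t\ge\hat t_{j-1}:\ P_n^*\big((\hat t_{j-1},t]\times J_j\big)\ge P_n^*\big((\hat t_{j-1},\hat t_j]\times(y_{j-1},y]\big)\Big\}.\tag{2.3}$$

**Stage 2: the response distribution.** Put $R_n(-\infty)=0$ and, for $y\in J_j$,

$$R_n(y)=R_n(y_{j-1})+P_n^*(T\le\hat t_j,\ y_{j-1}<Y\le y)+P_n^*(\hat t_{j-1}<T\le\hat\tau(y),\ Y>y_j).\tag{2.4}$$

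The last term counts the mirror image of the partly hidden event $\{T>\hat t_j,\ y_{j-1}<Y\le y\}$. Define

$$\hat\alpha_n=1/R_n(\infty),\qquad \hat F_n=\hat\alpha_nR_n.$$

**Stage 3: weights.** Put $y^*=y_{k-1}$. Using the responses only, split $(-\infty,y^*]$ into consecutive right-closed intervals, called bins, each holding between $\sqrt n$ and $3\sqrt n$ responses. Take $J_k$ as one more bin. For $Y_i$ in the bin $Q$, let $\hat w_i=\hat F_n(Q)/F_n^*(Q)$. We estimate $H$ by

$$H_n=\frac1n\sum_{i=1}^n\hat w_i\,\delta_{(X_i,Y_i)}.$$

**Stage 4: the index and the link.** Let $\Theta$ be the set of unit vectors with nonnegative first coordinate, and fix $M<\infty$. Let $\mathcal G$ consist of the functions $\gamma$ for which $|\gamma|$, $|\gamma'|$ and the Lipschitz constant of $\gamma'$ are at most $M$. Let $\mathcal V$ consist of the maps $\mathbb R\to\mathbb R^d$ whose norm and Lipschitz constant are at most $M$. Choose

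$$(\tilde\theta,\hat g_n)\in\arg\min_{\Theta\times\mathcal G}H_n\{y-\gamma(\theta^Tx)\}^2,\qquad \hat\nu\in\arg\min_{\nu\in\mathcal V}H_n\|x-\nu(\tilde\theta^Tx)\|^2.$$

Put $\hat S(x)=\hat g_n'(\tilde\theta^Tx)(I-\tilde\theta\tilde\theta^T)\{x-\hat\nu(\tilde\theta^Tx)\}$ and $\hat\Lambda=H_n\hat S\hat S^T$. The estimator $\hat\theta_n$ is the usual one-step update

$$\tilde\theta+(\hat\Lambda+\tilde\theta\tilde\theta^T)^{-1}H_n\big[\{y-\hat g_n(\tilde\theta^Tx)\}\hat S(x)\big],\tag{2.5}$$

rescaled to unit length. Under the conditions below, all stages are well defined with probability tending to one.

## 3. Main Results

Put $C_1(v,u)=\int_0^uc(v,z)\,dz$. When $c$ is smooth, let $\ell=\log c$ and $K=\ell_{12}/c$. Subscripts on $\ell$ and $K$ denote partial derivatives. We use the following conditions.

- **(C1)** $F$ and $G$ are continuous, and strictly increasing on $(a_F,b_F)$ and $(a_G,b_G)$ respectively. Moreover, $G>F$ on $(a_F,b_F)$.
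- **(C2)** $c$ is symmetric, positive and continuous on $(0,1)^2$.
- **(C3)** At least one of the following holds.
  - **(a)** $c$ is totally positive of order two, that is, $c(v,u)c(v',u')\ge c(v,u')c(v',u)$ for $v\le v'$ and $u\le u'$. Also $\int_0^1c(u,u)^{1/2}du<\infty$.
  - **(b)** $c$ is real analytic on $(0,1)^2$.
  - **(c)** $\ell$ extends to a $C^3$ function on $[0,1]^2$, and $K_1(0,0)\ne0$.
- **(C4)** $T$ and $X$ are conditionally independent given $Y$.
- **(C5)** $a_G<a_F$ and $b_G<b_F$. For every $v\in(0,1)$, $C_1(v,1)=1$. The function $C_1$ extends continuously to $[0,1]\times(0,1)$, with $C_1(0,u)>0$ and $C_1(1,u)<1$.
- **(C6)** Model (1.1) holds, $EY^2<\infty$, and the first coordinate of $\theta_0$ is positive. The support $\mathfrak X$ of $X$ is compact and convex with nonempty interior. The link $g$ belongs to $\mathcal G$ and is not constant on $\theta_0^T\mathfrak X$. The function $\nu_0(s)=E(X\mid\theta_0^TX=s)$ has a version in $\mathcal V$, and $\|E(X\mid\theta^TX)-E(X\mid\theta_0^TX)\|_{L^2}=O(\|\theta-\theta_0\|)$.
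- **(C7)** For some version of the law of $X$ given $Y$, the functions $y\mapsto E\{p(X)\mid Y=y\}$, with $p$ ranging over the 1-Lipschitz functions, are continuous and of uniformly bounded variation on $[a_F,y^*]$.

Conditions (C1) and (C2) define the truncation model. Condition (C3) excludes exceptional copulas, and it is required only of the true law. Independence of $T$ and $(X,Y)$, as assumed in [10], is equivalent to (C4) together with $c\equiv1$.

The remaining conditions are needed for estimation. Condition (C5) keeps the probability of observing a response away from zero, and equal to one for the largest responses. Condition (C6) collects regularity assumptions of the usual kind for (1.1). Condition (C7) holds, for example, if the conditional density of $X$ given $Y=y$ is uniformly Lipschitz in $y$.

**Theorem 3.1.** *Let $P$ and $\tilde P$ be laws of $(T,Y)$ satisfying (C1) and (C2), and let $P$ also satisfy (C3). If $P(\cdot\mid T\le Y)=\tilde P(\cdot\mid T\le Y)$, then $P=\tilde P$. In particular, $F$, $G$, $c$ and $\alpha$ are identified.*

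**Corollary 3.1.** *The regression function $E(Y\mid X)$ is identified in each of the following cases.*

1. *The model is given by (C1), (C2) and (C4), and the true law satisfies (C3).*
2. *The model requires (C1) and (C2) conditionally on $X=x$ for almost every $x$, and the true conditional copulas satisfy (C3). The margins and the copula may vary arbitrarily with $x$.*

*Hence $\theta_0$ and $g$ are identified whenever they are identified from complete data.*

**Remark 3.1.** Under (C1) and (C2), independence is equivalent to the testable property of quasi-independence (Tsai [16]). Indeed, quasi-independence makes $\log c$ locally additive on an open set containing $\{v\le u\}$. By symmetry it is locally additive on the whole square, so $c\equiv1$.

**Theorem 3.2.** *Assume (C1)–(C3), (C5) and (2.2). There is a finite $r_0$, not depending on $n$, such that the following holds for each $r\ge r_0$. Under (C3a) one may take $r_0=0$.*

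*There are uniformly bounded functions $\eta_y$ and $\eta^\circ$ of $(T,Y)$, with mean zero under $P^*$, such that*

$$\sup_y\big|\hat F_n(y)-F(y)-P_n^*\eta_y\big|+\big|\hat\alpha_n-\alpha-P_n^*\eta^\circ\big|=o_P(n^{-1/2}).$$

*Moreover, $\sqrt n(\hat F_n-F)$ converges weakly in the supremum norm to $\mathbb B\circ F$, where $\mathbb B$ is a centered Gaussian process with continuous paths on $[0,1]$.*

The influence functions are determined by (A.9)–(A.12) below.

**Remark 3.2.** Under (C1) and (C5), the function $G\circ F^{-1}$ is continuous, exceeds the identity on $[0,1)$, and equals one near 1. So (2.2) holds once $\max_l\{F(z_l)-F(z_{l-1})\}$ is small.

Under (C3a), the data can select the grid. Take $r=0$, and use as main knots the first $L-1$ terms of a dense sequence for which equality never occurs in (2.2). Select the smallest $L$ such that $\max_iT_i\le z_{L-2}$ and $\min_{\mathcal T_n}\|\Delta_n\|\le n^{-1/3}$. With probability tending to one, this is the smallest $L$ satisfying (2.2); see Section A.3.

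Some further notation is needed for the index. Let

$$w(y)=\frac{\alpha}{P(T\le y\mid Y=y)},$$

so that $dF=w\,dF^*$. For a function $\varphi(x,y)$, put $\bar\varphi(y)=E\{\varphi(X,y)\mid Y=y\}$ and $\varphi_*=\varphi\,1(y>y^*)$, and define

$$\begin{aligned}\zeta(\varphi)={}&w(Y)\{\varphi(X,Y)-\bar\varphi(Y)\}1(Y\le y^*)+\bar\varphi(y^*)\eta_{y^*}-\int_{a_F}^{y^*}\eta_y\,d\bar\varphi(y)\\&+\alpha\{\varphi_*(X,Y)-P^*\varphi_*\}+\eta^\circ P^*\varphi_* .\end{aligned}\tag{3.1}$$

Finally, set

$$S(x)=g'(\theta_0^Tx)\{x-\nu_0(\theta_0^Tx)\},\qquad \Lambda=E\,S(X)S(X)^T,\qquad \psi(x,y)=\{y-g(\theta_0^Tx)\}S(x).$$

**Theorem 3.3.** *Assume (C1)–(C7) and (2.2), and let $r\ge r_0$. Then $\hat g_n\to g$ uniformly on $\theta_0^T\mathfrak X$ in probability, and*

$$\hat\theta_n-\theta_0=\Lambda^+P_n^*\zeta(\psi)+o_P(n^{-1/2}),$$

*where $\Lambda^+$ is the Moore–Penrose inverse. Consequently,*

$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,\Lambda^+\Omega\Lambda^+),\qquad \Omega=\operatorname{Var}_{P^*}\zeta(\psi).$$

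## 4. Examples and Counterexamples

**Standard families.** The Gaussian, Student, Frank, Plackett and Gumbel copulas satisfy (C2) and (C3b). So do the Clayton copula with parameter $\vartheta>0$ and the survival versions of all these copulas. By Theorem 3.1, each is identified against all alternatives satisfying (C1) and (C2), whether or not those are smooth.

The copula part of (C5) can be checked directly.

| Copula | $C_1(0,u)$ | $C_1(1,u)$ |
|---|---|---|
| Independence, Frank, Plackett, Student | in $(0,1)$ | in $(0,1)$ |
| Gaussian or Gumbel with positive dependence | $1$ | $0$ |
| Clayton | $1$ | $u^{1+\vartheta}$ |

The Gaussian copula with negative correlation is identified, but it violates (C5).

**Generic copulas.** Among symmetric copula densities that are positive and $C^3$ on $[0,1]^2$, condition (C3c) is open in the $C^3$ norm. It is also dense. To see this, take smooth functions $p,q$ with integral zero such that $p(u)=u$ and $q(u)=u^2$ near 0. Adding $\varepsilon\{p(v)q(u)+q(v)p(u)\}$ to $c$ changes $K_1(0,0)$ by $2\varepsilon/c(0,0)^2$.

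The next result shows that symmetry alone is not enough, even for the index.

**Proposition 4.1.**

1. *Let $P$ satisfy (C1) and (C2), except that $G(y')<F(y')$ at some $y'\in(a_F,b_F)$. Then another law satisfying (C2) has the same observed law and a different $F$.*
2. *There are two laws satisfying (C1) and (C2) with the same observed law and different $F$.*
3. *In both cases, provided $E|Y|<\infty$, a covariate $X\in\mathbb R^2$ can be added so that both laws satisfy (1.1) and (C4), the observed laws of $(X,Y,T)$ coincide, and the two indices are orthogonal.*

## 5. Concluding Remarks

Symmetry of the copula, with a stochastic ordering of the margins, can replace both independence and a parametric dependence model. The $\sqrt n$ rate is retained for the response distribution and for the index.

The assumptions have costs. Conditions (C1) and (C2) imply $\alpha>1/2$, so they exclude heavy truncation and do not contain every model with independent truncation. The semi-survival copulas of [2] are symmetric about the other diagonal of the square, and in general they do not satisfy (C2). Symmetry restricts the observed law near the axis, but its validity on the hidden region cannot be tested.

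We have not proved that the estimators are efficient, nor studied them in finite samples. When $a_G=a_F$ or $b_G=b_F$, Theorem 3.1 applies, but rates of convergence remain open.

## Appendix: Technical Proofs

### A.1. Uniqueness of the axis

Call an increasing homeomorphism $\phi$ of $[0,1]$ a *local mirror* if each point of $(0,1)$ has a neighbourhood $O$ such that

$$\mu(\phi(A)\times B)=\mu(\phi(B)\times A)\quad\text{for all intervals }A,B\subset O.\tag{A.1}$$

We show that (C3) leaves only the identity. Case (a) uses a sliding argument in the spirit of Berestycki and Nirenberg [1]. Case (c) is guided by the classical facts that isometries preserve curvature and that their fixed curves are geodesics, applied to the Lorentz metric $c\,dv\,du$.

Under (C3a), put $s(u)=\int_0^uc(z,z)^{1/2}dz$. After the change of scale $s$ in both coordinates, $\mu$ has density

$$\kappa(s(v),s(u))=\frac{c(v,u)}{\{c(v,v)c(u,u)\}^{1/2}}$$

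on $(0,s(1))^2$. This density is symmetric and totally positive, and it equals one on the diagonal. Hence $\kappa\le1$, and $\kappa(a,e)\le\kappa(a,b)\kappa(b,e)$ for $a\le b\le e$. It follows that

$$\kappa(a,e)\le\kappa(a',e')\quad\text{whenever }a',e'\in[a,e].\tag{A.2}$$

This remains true when $\kappa$ is extended by zero to the plane.

**Lemma A.1.** *Assume (C2) and (C3a). Let $u_0<u_1<u_2$ and $v_0<v_1<v_2$ be points of $[0,1]$ such that*

$$\mu\big((v_0,v_1]\times(u_1,u_2]\big)=\mu\big((v_1,v_2]\times(u_0,u_1]\big).$$

*Put $\lambda_i=s(v_i)-s(u_i)$. Then the inequalities $\lambda_1>0$, $\lambda_1>\lambda_0$ and $\lambda_1\ge\lambda_2$ cannot all hold. The same is true with $-\lambda_i$ in place of $\lambda_i$.*

*Proof.* Suppose that they hold. Put $A=(s(u_0),s(u_1)]$ and $B=(s(u_1),s(u_2)]$. The interval $(s(v_0),s(v_1)]$ contains $A+\lambda_1$ and is strictly longer, while $(s(v_1),s(v_2)]\subset B+\lambda_1$. The assumed equality therefore gives

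$$\int_A\int_B\kappa(a+\lambda_1,b)\,db\,da<\int_A\int_B\kappa(a,b+\lambda_1)\,db\,da.$$

Both $a+\lambda_1$ and $b$ lie in $[a,b+\lambda_1]$, so this contradicts (A.2). By the symmetry of $\mu$, the $u_i$ and $v_i$ can be interchanged, which gives the last claim. ∎

**Proposition A.1.** *Under (C2) and (C3), the identity is the only local mirror.*

*Proof.* Let $\phi$ be a local mirror.

*Case (a).* The continuous function $s\circ\phi-s$ vanishes at 0 and 1. If its maximum is positive, let $u_1$ be the smallest maximizer. Take $u_0<u_1<u_2$ close together and $v_i=\phi(u_i)$. This contradicts Lemma A.1. A negative minimum is excluded in the same way.

For the other cases, fix a compact nondegenerate interval $B\subset O\subset(0,1)$. Then (A.1) is the following equality of measures on $O$:

$$\Big\{\int_Bc(\phi(a),b)\,db\Big\}\,d\phi(a)=\Big\{\int_Bc(\phi(b),a)\,d\phi(b)\Big\}\,da.$$

Both expressions in braces are positive and continuous in $a$. So $\phi$ is $C^1$ on $(0,1)$ with $\phi'>0$, and

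$$c(\phi(a),b)\,\phi'(a)=c(\phi(b),a)\,\phi'(b),\qquad a,b\in O.\tag{A.3}$$

For fixed $b$, this is a first-order differential equation for $\phi$. Hence $\phi$ is analytic on $(0,1)$ in case (b), and $C^3$ in case (c).

*Case (b).* By analyticity, (A.3) holds on all of $(0,1)^2$. Integrating in $b$ and using the uniform margins of $\mu$ gives $\phi'=1$ almost everywhere.

*Case (c).* Take logarithms in (A.3), differentiate in $a$ and set $b=a$. This gives

$$\frac{\phi''(a)}{\phi'(a)}=\ell_2(\phi(a),a)-\phi'(a)\,\ell_1(\phi(a),a).\tag{A.4}$$

The right side is integrable on $(0,1)$. So $\phi'$ is bounded and has a positive limit $\phi'(0)$ at zero.

Next apply $\partial_a\partial_b$ to the logarithm of (A.3), and divide the result by (A.3). We obtain $K(\phi(a),b)=K(\phi(b),a)$. Differentiate in $a$, set $b=a$ and let $a\to0$ to get

$$\phi'(0)K_1(0,0)=K_2(0,0)=K_1(0,0).$$

Thus $\phi'(0)=1$. The identity also solves (A.4), with the same initial values. Solved for $\phi''$, the equation is Lipschitz in $(\phi,\phi')$ on bounded sets, so the two solutions coincide. ∎

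*Proof of Theorem 3.1.* Since $\tau(y)<y$ and $c>0$, the support of the observed law contains the axis. The observed law therefore determines $a_F,b_F,a_G,b_G$, and these are the same for $P$ and $\tilde P$.

Let $\tilde\tau$ be the axis map of $\tilde P$. Each $y\in(a_F,b_F)$ has a neighbourhood $O$ with $\tilde\tau(O)\times O$ inside the observable region, where $P$ and $\tilde P$ are proportional. By (2.1) for $\tilde P$, the map $G\circ\tilde\tau\circ F^{-1}$ is a local mirror of $\mu$. Proposition A.1 gives $\tilde\tau=\tau$.

Both laws are now invariant under the same reflection, which interchanges the sets $\{t<\tau(y)\}$ and $\{t>\tau(y)\}$. Neither law charges the axis, so both give mass $1/2$ to the first set. That set is observable, so the laws are proportional on it and hence equal on it. By reflection they are equal everywhere. ∎

*Proof of Corollary 3.1.* In case 1, Theorem 3.1 identifies $F$. By (C4), the law of $X$ given $Y$ is the same under $P$ and $P^*$, and $F$ and $F^*$ are equivalent measures. Hence $H$ is identified. In case 2, apply Theorem 3.1 conditionally on $X=x$. ∎

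### A.2. The equations on a finite grid

Put $m(v,B)=\int_Bc(v,u)\,du$. By (C5) and Scheffé's lemma, $m(v,B)$ is continuous in $v\in(0,1)$, uniformly in $B$. For a nondegenerate interval $B$, (C5) also shows that $m(\cdot,B)$ extends continuously to $[0,1]$ and is positive on the closure of $B$.

Let $u_j=F(y_j)$ and $A_j=(u_{j-1},u_j]$. For $0=v_0\le v_1\le\dots\le v_k=1$, define

$$\Delta(\mathbf v)=\Big(\mu\big((v_{i-1},v_i]\times A_j\big)-\mu\big((v_{j-1},v_j]\times A_i\big)\Big)_{(i,j)\in\mathcal E}.$$

This map is continuous and vanishes at $\mathbf u$. It is continuously differentiable near $\mathbf u$. Let $D$ be its Jacobian there with respect to $(v_1,\dots,v_{k-1})$.

**Lemma A.2.** *Under (C1)–(C3) and (C5), there is a finite $r_0$ such that, for $r\ge r_0$, the only zero of $\Delta$ is $\mathbf u$ and $D$ is injective. Under (C3a), $r_0=0$.*

*Proof.* The set $\mathcal E$ contains every pair $(j,j+1)$. If one interval $(v_{j-1},v_j]$ of a zero were empty, these equations would force its neighbours, and then all the intervals, to be empty. So every zero is strictly increasing.

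The difference of the two sides of (A.1) is antisymmetric and additive in $A$ and $B$. Put $\beta_l=F(z_l)$ and $B_l=(\beta_{l-1},\beta_l]$. Then $\Delta(\mathbf v)=0$ says that (A.1) holds, with $\phi(u_j)=v_j$, for all intervals with endpoints among the $u_j$ that lie in a common set $B_l\cup B_{l+1}$.

Similarly, regard a vector $h$ as a function on the $u_j$ with $h(0)=h(1)=0$. Then $Dh=0$ says that, for all such intervals $A=(a',a]$ and $B=(b',b]$,

$$h(a)m(a,B)-h(a')m(a',B)=h(b)m(b,A)-h(b')m(b',A).\tag{A.5}$$

*Case (a).* Let $\mathbf v$ be a zero. Apply Lemma A.1 at the first index where $s(v_j)-s(u_j)$ attains a positive maximum or a negative minimum. It shows that no such index exists, so $\mathbf v=\mathbf u$.

Now let $Dh=0$, and suppose that $h(u_j)c(u_j,u_j)^{1/2}$ has a positive maximum over $1\le j\le k-1$. Let $j$ be the first maximizer, and take $A=A_j$, $B=A_{j+1}$ in (A.5). By (A.2), the function $m(v,B)/c(v,v)^{1/2}$ is nondecreasing for $v\le u_j$, so the left side is positive. Likewise $m(v,A)/c(v,v)^{1/2}$ is nonincreasing for $v\ge u_j$, so the right side is at most zero. This contradiction, applied to $h$ and $-h$, gives $h=0$.

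*Cases (b) and (c): injectivity.* Let $\mathcal K_r$ be the space of restrictions to $\beta_1,\dots,\beta_{L-1}$ of the vectors in $\ker D$. These finite-dimensional spaces decrease with $r$. Taking $A=(\beta_{l-1},a]$ and $B=B_l$ in (A.5) gives

$$h(a)=\frac{h(\beta_{l-1})\,m(\beta_{l-1},(a,\beta_l])+h(\beta_l)\,m(\beta_l,(\beta_{l-1},a])}{m(a,B_l)},\qquad a\in B_l.\tag{A.6}$$

A kernel vector is therefore determined by its restriction. It suffices to prove that $\bigcap_r\mathcal K_r=\{0\}$.

For an element of this intersection, (A.6) defines a continuous function $h$ on $[0,1]$ with $h(0)=h(1)=0$. Since the knots are dense, (A.5) holds for all endpoints in the interior of each $B_l\cup B_{l+1}$. Solving (A.5) for $h(a)$, with the other endpoints fixed, shows that $h$ is analytic on $(0,1)$ in case (b), and $C^3$ in case (c).

In case (b), (A.5) extends by analyticity to all endpoints in $(0,1)$. Letting $b'\to0$ and $b\to1$ gives $h(a)=h(a')$. Hence $h=0$.

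In case (c), differentiate (A.5) in $a$ and $b$ and divide by $c(a,b)$:

$$h'(a)+h(a)\ell_1(a,b)=h'(b)+h(b)\ell_2(a,b).$$

Apply $\partial_a\partial_b$ to this identity, and use the identity itself to eliminate $h'(a)-h'(b)$. The result is

$$h(a)K_1(a,b)=h(b)K_2(a,b),\qquad a,b\in B_1.$$

Letting $a\to0$ gives $h(b)=0$ for small $b$. Then (A.6) gives $h(\beta_1)=0$. Finally, (A.5) with $A=B_l$ and $B=B_{l+1}$ gives $h(\beta_{l+1})=0$ for each $l$ in turn.

So in both cases there is an $r_1$ such that $D$ is injective for all $r\ge r_1$.

*Cases (b) and (c): uniqueness.* Let $\mathcal Z_r$ be the set of restrictions $\omega=(\omega_l)$ of the zeros of $\Delta$ to the main knots, with $\omega_0=0$ and $\omega_L=1$. These sets are compact and decrease with $r$. For strictly increasing $\omega$, define an increasing homeomorphism $\phi_\omega$ of $[0,1]$ by

$$\mu\big((\omega_{l-1},\phi_\omega(a)]\times B_l\big)=\mu\big((\omega_{l-1},\omega_l]\times(\beta_{l-1},a]\big),\qquad a\in B_l.$$

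It depends continuously on $\omega$ at each $a$, and $\phi_\beta$ is the identity. A zero with restriction $\omega$ satisfies $v_j=\phi_\omega(u_j)$.

If $\omega\in\bigcap_r\mathcal Z_r$, the density of the knots makes $\phi_\omega$ a local mirror. Proposition A.1 then gives $\omega=\beta$. At level $r_1$, injectivity of $D$ makes $\mathbf u$ an isolated zero, so $\beta$ is isolated in $\mathcal Z_{r_1}$. The sets $\mathcal Z_r\setminus\{\beta\}$, $r\ge r_1$, are therefore compact and decreasing, with empty intersection. Hence they are empty for all large $r$. ∎

### A.3. Proof of Theorem 3.2

We pass to the coordinates $(G(T),F(Y))$, which almost surely preserves all counts. Put $\hat v_j=G(\hat t_j)$ and $\mathbb G_n=\sqrt n(P_n^*-P^*)$. By the bivariate Donsker theorem, $\mathbb G_n$ indexed by rectangles converges to a Gaussian process that is continuous in the endpoints.

*Step 1: the knots.* For $\mathbf t\in\mathcal T_n$, every rectangle in $\Delta_n(\mathbf t)$ is observable, apart from a set of $P$-measure at most $F(\min_iY_i)$. This follows from the constraints and from $b_G<z_{L-2}$. Hence

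$$\sup_{\mathbf t\in\mathcal T_n}\big\|\Delta_n(\mathbf t)-\alpha^{-1}\Delta(G(\mathbf t))\big\|=o_P(1).\tag{A.7}$$

By (2.2), a fixed neighbourhood of the true vector $(\tau(y_j))_j$ lies in $\mathcal T_n$, and its rectangles are fully observable. Lemma A.2 and compactness now give $\hat{\mathbf v}\to\mathbf u$ in probability.

Regard $\Delta_n$ as a function of $\mathbf v$. For any random $\mathbf v$ tending to $\mathbf u$ in probability,

$$\Delta_n(\mathbf v)=\Delta_n(\mathbf u)+\alpha^{-1}D(\mathbf v-\mathbf u)+o_P\big(n^{-1/2}+\|\mathbf v-\mathbf u\|\big).\tag{A.8}$$

We finish as in Pakes and Pollard [13]. Since $\|\Delta_n(\hat{\mathbf v})\|\le\|\Delta_n(\mathbf u)\|=O_P(n^{-1/2})$ and $D$ is injective, $\hat{\mathbf v}-\mathbf u=O_P(n^{-1/2})$. Let $\mathbf v^\circ$ minimize the norm of the affine part of (A.8). The inequality $\|\Delta_n(\hat{\mathbf v})\|\le\|\Delta_n(\mathbf v^\circ)\|$ and Pythagoras' theorem give $\|D(\hat{\mathbf v}-\mathbf v^\circ)\|^2=o_P(n^{-1})$. Therefore

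$$\sqrt n(\hat{\mathbf v}-\mathbf u)=\mathbf h+o_P(1),\qquad \mathbf h=-\alpha(D^TD)^{-1}D^T\sqrt n\,\Delta_n(\mathbf u).\tag{A.9}$$

The entries of $\sqrt n\,\Delta_n(\mathbf u)$ are $\mathbb G_n(A_i\times A_j)-\mathbb G_n(A_j\times A_i)$. Set $h_0=h_k=0$.

*Step 2: the axis.* With probability tending to one, all rectangles in (2.3) and (2.4) are observable. For $y\in J_j$, write $a=F(y)$, $A=(u_{j-1},a]$ and $\hat\phi(a)=G(\hat\tau(y))\in[\hat v_{j-1},\hat v_j]$.

At $t=\hat\tau(y)$, the two sides of the inequality in (2.3) differ by at most $1/n$. Expand both sides and cancel $\mu(A\times A_j)=\mu(A_j\times A)$. Uniformly in $a$, we get

$$\begin{aligned}\sqrt n\int_a^{\hat\phi(a)}m(v,A_j)\,dv={}&h_{j-1}m(u_{j-1},A_j\setminus A)+h_jm(u_j,A)\\&+\alpha\,\mathbb G_n(A_j\times A)-\alpha\,\mathbb G_n\big((\hat v_{j-1},\hat\phi(a)]\times A_j\big)+o_P(1).\end{aligned}$$

The right side is uniformly $O_P(1)$. The function $m(\cdot,A_j)$ is uniformly continuous, and bounded away from zero near the closure of $A_j$. Hence $\sup_a|\hat\phi(a)-a|=O_P(n^{-1/2})$. Substituting this back shows that $\sqrt n\{\hat\phi(a)-a\}=\xi_n(a)+o_P(1)$ uniformly, where

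$$\xi_n(a)=\frac{h_{j-1}m(u_{j-1},A_j\setminus A)+h_jm(u_j,A)+\alpha\,\mathbb G_n(A_j\times A)-\alpha\,\mathbb G_n(A\times A_j)}{m(a,A_j)}.\tag{A.10}$$

*Step 3: the distribution function.* Put $U_j=(u_j,1]$. By symmetry,

$$\mu((0,u_j]\times A)+\mu(A\times U_j)=a-u_{j-1}.$$

Let $\rho_n=\sqrt n(\alpha R_n-F)$. Expanding (2.4) gives, uniformly in $y\in J_j$,

$$\begin{aligned}\rho_n(y)-\rho_n(y_{j-1})={}&\alpha\,\mathbb G_n((0,u_j]\times A)+\alpha\,\mathbb G_n(A\times U_j)+h_jm(u_j,A)\\&+\xi_n(a)m(a,U_j)-h_{j-1}m(u_{j-1},U_j)+o_P(1).\end{aligned}\tag{A.11}$$

Normalization then yields

$$\sqrt n(\hat F_n-F)=\rho_n-F\rho_n(\infty)+o_P(1),\qquad \sqrt n(\hat\alpha_n-\alpha)=-\alpha\rho_n(\infty)+o_P(1).\tag{A.12}$$

The leading terms are linear combinations of a bounded number of values of $\mathbb G_n$ at rectangles. Their coefficients and endpoints are continuous in $a$ on the closure of each $A_j$. At $a=u_{j-1}$ we have $\xi_n(a)=h_{j-1}$, so the leading term of (A.11) vanishes and the pieces join continuously. This proves both the representation and the weak convergence. ∎

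*Proof of the selection rule in Remark 3.2.* A grid satisfying (2.2) passes both tests with probability tending to one, because $\Delta_n(\mathbf u)=O_P(n^{-1/2})$. Consider one of the finitely many earlier grids. If $b_G>z_{L-2}$, it eventually fails the first test. Otherwise (A.7) holds, and $\mathbf u$ strictly violates one of the limiting constraints. Since $\mathbf u$ is the only zero of $\Delta$, the minimum of $\|\Delta_n\|$ stays bounded away from zero in probability, and the grid fails the second test. ∎

### A.4. Representation of $H_n\varphi$

Let $\tilde F_n$ be the $Y$-margin of $H_n$.

**Lemma A.3.** *Under the assumptions of Theorem 3.2,*

$$\max_i|\hat w_i-w(Y_i)|=o_P(1),\qquad \|\tilde F_n-\hat F_n\|_\infty=o_P(n^{-1/2}).$$

*Proof.* We have $P(T\le y\mid Y=y)=C_1(F(y),G(y))$. By (C5), this is a positive continuous function of $F(y)\in[0,1]$. By (2.2), it equals one on $J_k$. So $w$ is bounded and uniformly continuous in $F(y)$. On $J_k$ we have $w=\alpha$, $\hat w_i=\hat\alpha_n$ and $\tilde F_n=\hat F_n$.

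The other bins $Q$ satisfy $\max_QF(Q)=O_P(n^{-1/2})$. The processes $\sqrt n(\hat F_n-F)$ and $\sqrt n(F_n^*-F^*)$ are asymptotically equicontinuous on the scale of $F$. Hence, uniformly over these bins, over intervals $Q'\subset Q$ and over $Y_i\in Q$,

$$\hat F_n(Q')=F(Q')+o_P(n^{-1/2})=w(Y_i)F_n^*(Q')+o_P(n^{-1/2}).$$

Taking $Q'=Q$ and dividing by $F_n^*(Q)\ge n^{-1/2}$ proves the first claim. The second follows from the same display, since $F_n^*(Q')\le3n^{-1/2}$ and $\tilde F_n=\hat F_n$ at the ends of the bins. ∎

**Proposition A.2.** *Assume the conditions of Theorem 3.3. Let $\mathcal F$ be a uniformly bounded and uniformly Lipschitz class on $\mathfrak X$, whose $\varepsilon$-entropy in the supremum norm is $O(1/\varepsilon)$. Consider the functions $\varphi(x,y)=p(x)y+q(x)$ with $p,q\in\mathcal F$.*

1. *For each fixed $\varphi$, $(H_n-H)\varphi=P_n^*\zeta(\varphi)+o_P(n^{-1/2})$.*
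2. *$\sup_\varphi|(H_n-H)\varphi|=O_P(n^{-1/2})$.*
3. *If $p_n,q_n\in\mathcal F$ are random and $\|p_n\|_\infty+\|q_n\|_\infty=o_P(1)$, then $(H_n-H)(p_ny+q_n)=o_P(n^{-1/2})$.*

*Proof.* Put $\mathbb F_n=\sqrt n(\tilde F_n-F)$. Integration by parts gives $\sqrt n(H_n-H)\varphi=V_1+V_2+V_3$, where

$$\begin{aligned}V_1&=n^{-1/2}\sum_{Y_i\le y^*}\hat w_i\{\varphi(X_i,Y_i)-\bar\varphi(Y_i)\},\\V_2&=\bar\varphi(y^*)\mathbb F_n(y^*)-\int_{a_F}^{y^*}\mathbb F_n\,d\bar\varphi,\\V_3&=\hat\alpha_n\mathbb G_n\varphi_*+\sqrt n(\hat\alpha_n-\alpha)P^*\varphi_*.\end{aligned}$$

We verify the three claims for each term.

For $V_1$, condition on all the pairs $(T_i,Y_i)$, which fixes the weights. By (C4), the summands are independent and centered. The responses involved lie in the bounded interval $[a_F,y^*]$. A conditional variance bound and Lemma A.3 allow $\hat w_i$ to be replaced by $w(Y_i)$ for fixed $\varphi$.

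By Hoeffding's inequality, $V_1$ is conditionally sub-Gaussian for a constant multiple of the metric $\max_i\hat w_i\,(\|p-p'\|_\infty+\|q-q'\|_\infty)$. The expected oscillation of a sub-Gaussian process is at most a constant times the integral of the square root of its entropy [18, Corollary 2.2.8]. So the supremum of $|V_1|$ over $\|p\|_\infty,\|q\|_\infty\le\varepsilon$ has conditional mean $O(\sqrt\varepsilon\max_i\hat w_i)$. This gives claims 2 and 3.

For $V_2$, (C7) bounds the variation of $\bar\varphi$ uniformly. Claims 1 and 2 follow from Theorem 3.2 and Lemma A.3. For claim 3, approximate $\mathbb F_n$ by a step function on $N$ intervals of equal $F$-measure. If $\epsilon_{n,N}$ is its largest oscillation on these intervals, then

$$|V_2|\le(2N+1)\|\mathbb F_n\|_\infty\sup_{[a_F,y^*]}|\bar\varphi|+\text{const}\cdot\epsilon_{n,N}.$$

Let $n\to\infty$ and then $N\to\infty$.

For $V_3$, the functions $\varphi_*$ have $L^2(P^*)$ bracketing entropy $O(1/\varepsilon)$, because $EY^2<\infty$. Their bracketing integral is finite, so they form a Donsker class [18, Theorem 2.5.6]. Together with Theorem 3.2, this gives all three claims. ∎

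### A.5. Proof of Theorem 3.3

Every function of $x$ below is a fixed polynomial in $x$, $\theta$ and finitely many bounded Lipschitz functions of linear indices. Bounded Lipschitz functions on a bounded interval have entropy $O(1/\varepsilon)$ [18, Theorem 2.7.1]. So Proposition A.2 applies throughout.

Write $f_0(x)=g(\theta_0^Tx)$, $\hat f(x)=\hat g_n(\tilde\theta^Tx)$ and $\delta=\tilde\theta-\theta_0$. Let $\|\cdot\|_2$ be the norm of $L^2(H)$.

We first note that the kernel of $\Lambda$ is spanned by $\theta_0$. Indeed, $\theta_0^TS=0$ on $\mathfrak X$. If $b\ne0$ is orthogonal to $\theta_0$, then $b^TS$ is nonconstant in the direction $b$ near any interior point with $g'(\theta_0^Tx)\ne0$.

*Step 1: the initial estimator.* By the definition of $\hat f$,

$$\|\hat f-f_0\|_2^2\le\big|(H_n-H)\{2(f_0-\hat f)y+\hat f^2-f_0^2\}\big|=O_P(n^{-1/2}).\tag{A.13}$$

The class $\mathcal G$ is compact in $C^1$ on bounded intervals. If $\gamma(\theta^Tx)=f_0(x)$ on $\mathfrak X$, comparing gradients gives $\theta=\theta_0$, and then $\gamma=g$ on $\theta_0^T\mathfrak X$. Therefore, in probability, $\delta\to0$ and $(\hat g_n,\hat g_n')\to(g,g')$ uniformly on $\theta_0^T\mathfrak X$. Claim 3 of Proposition A.2 now improves (A.13) to $\|\hat f-f_0\|_2=o_P(n^{-1/4})$.

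Put $S^\circ(x)=\hat g_n'(\theta_0^Tx)\{x-\nu_0(\theta_0^Tx)\}$ and $e(x)=(\hat g_n-g+\hat g_n'\,\delta^T\nu_0)(\theta_0^Tx)$. Taylor's formula gives, uniformly on $\mathfrak X$,

$$\hat f-f_0=e+\delta^TS^\circ+O(\|\delta\|^2).\tag{A.14}$$

Here $H(eS^\circ)=0$, $HS^\circ S^{\circ T}\to\Lambda$ and $\theta_0^T\delta=-\|\delta\|^2/2$. It follows that $\|\delta\|+\|e\|_2=o_P(n^{-1/4})$.

*Step 2: the centering function.* Put $\chi(x)=(\hat\nu-\nu_0)(\tilde\theta^Tx)$. The definition of $\hat\nu$ gives

$$\|\chi\|_2^2\le2H\big[\{x-\nu_0(\tilde\theta^Tx)\}^T\chi\big]+\Big|(H_n-H)\big[\|\chi\|^2-2\{x-\nu_0(\tilde\theta^Tx)\}^T\chi\big]\Big|.$$

In the first integral, hold the estimators fixed and condition on $\tilde\theta^TX$. By (C6), that integral is $O(\|\delta\|\,\|\chi\|_2)$. The second term is $O_P(n^{-1/2})$, so $\|\chi\|_2\to0$.

Since $\chi$ is uniformly Lipschitz and $\mathfrak X$ is the compact support of $X$, the convergence is uniform. The second term is then $o_P(n^{-1/2})$, and $\|\chi\|_2=o_P(n^{-1/4})$. Consequently $\hat S\to S$ uniformly, $\hat\Lambda\to\Lambda$, and $\|\hat S-S^\circ\|_2=o_P(n^{-1/4})$.

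*Step 3: the update.* By (A.14) and the rates just proved,

$$H\{(\hat f-f_0)\hat S\}=H\{e(\hat S-S^\circ)\}+H(\hat SS^{\circ T})\delta+O_P(\|\delta\|^2)=\hat\Lambda\delta+o_P(n^{-1/2}).$$

Also $\tilde\theta^T\delta=\|\delta\|^2/2=o_P(n^{-1/2})$. Claim 3 of Proposition A.2 therefore gives

$$H_n\{(y-\hat f)\hat S\}=(H_n-H)\psi-(\hat\Lambda+\tilde\theta\tilde\theta^T)\delta+o_P(n^{-1/2}).$$

The vector $(H_n-H)\psi$ is orthogonal to $\theta_0$. Hence (2.5) equals $\theta_0+\Lambda^+(H_n-H)\psi+o_P(n^{-1/2})$, and rescaling changes it by $o_P(n^{-1/2})$. Claim 1 of Proposition A.2 and the central limit theorem complete the proof. ∎

### A.6. Proof of Proposition 4.1

*Part 1.* Here $\tau(y')>y'$, so $\tau(O)\times O$ is unobservable for a small interval $O$ around $y'$. Let $b\ge0$ be a nonzero continuous function with compact support in $O$. Multiply $P$ by $1+b(\tau^{-1}(t))b(y)$ and renormalize.

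The observed law is unchanged. The pair $(\tau^{-1}(T),Y)$ remains exchangeable, and the new copula density is positive and continuous. The new margin $\tilde F$ has a bounded density $\varrho=d\tilde F/dF$, which is constant outside $O$ but not everywhere.

*Part 2.* Let $T+Y$ be standard normal and independent of $Y-T$. For $\lambda\in\{1,2\}$, give $Y-T$ a density proportional to

$$\exp\{-(|x-\lambda|-4+\lambda)_+\}.$$

This density is symmetric about $\lambda$, so $(T+\lambda,Y)$ is exchangeable. Hence $G(y)=F(y+\lambda)>F(y)$, and (C1) and (C2) hold.

For $x\ge0$, the displayed function equals $\exp\{-(x-4)_+\}$ for both values of $\lambda$. The observed laws therefore agree, although $EY=\lambda/2$. The ratio $\varrho=d\tilde F/dF$ of the two margins is bounded, continuous and nonconstant on $\mathbb R$.

*Part 3.* In neither case is $\varrho$ a ratio of affine functions. So $1,y,\varrho,y\varrho$ are linearly independent in $L^1(F)$. By duality, there are bounded functions $e_1,e_2$ with

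$$\int(1,y,\varrho,y\varrho)\,e_1\,dF=(0,1,0,0),\qquad\int(1,y,\varrho,y\varrho)\,e_2\,dF=(0,0,0,1).$$

Under both laws, let $X$ given $(T,Y)$ have density $\frac14[1+\varepsilon\{x_1e_1(Y)+x_2e_2(Y)\}]$ on $[-1,1]^2$, with $\varepsilon>0$ small. Then (C4) holds and the observed laws coincide. Under both laws $X$ is uniform, and the two regression functions are

$$\int y\,dF+\varepsilon x_1\qquad\text{and}\qquad\int y\,d\tilde F+\varepsilon x_2 .$$

Their indices are orthogonal. ∎

## References

1. Berestycki, H., Nirenberg, L., 1991. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* **22**, 1–37.
2. Chaieb, L.L., Rivest, L.P., Abdous, B., 2006. Estimating survival under a dependent truncation. *Biometrika* **93**, 655–669.
3. Chen, K., Lin, Y., Yao, Y., Zhou, C., 2014. Regression analysis with response-biased sampling. arXiv:1412.6608.
4. Chiou, S.H., Austin, M.D., Qian, J., Betensky, R.A., 2019. Transformation model estimation of survival under dependent truncation and independent censoring. *Stat. Methods Med. Res.* **28**, 3785–3798.
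5. Ding, A.A., 2012. Copula identifiability conditions for dependent truncated data model. *Lifetime Data Anal.* **18**, 397–407.
6. Emura, T., Wang, W., 2012. Nonparametric maximum likelihood estimation for dependent truncation data based on copulas. *J. Multivariate Anal.* **110**, 171–188.
7. Härdle, W., Hall, P., Ichimura, H., 1993. Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157–178.
8. Honoré, B.E., 1992. Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. *Econometrica* **60**, 533–565.
9. Ichimura, H., 1993. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58**, 71–120.
10. Kong, L., Zhang, Y., Dai, H., 2018. Single index regression models with randomly left-truncated data. arXiv:1801.06319.
11. Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices Roy. Astronom. Soc.* **155**, 95–118.
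12. Moreira, C., de Uña-Álvarez, J., Braekers, R., 2021. Nonparametric estimation of a distribution function from doubly truncated data under dependence. *Comput. Statist.* **36**, 1693–1720.
13. Pakes, A., Pollard, D., 1989. Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027–1057.
14. Powell, J.L., 1986. Symmetrically trimmed least squares estimation for Tobit models. *Econometrica* **54**, 1435–1460.
15. Tenzer, Y., Mandel, M., Zuk, O., 2019. Testing independence under biased sampling. arXiv:1912.05769.
16. Tsai, W.Y., 1990. Testing the assumption of independence of truncation time and failure time. *Biometrika* **77**, 169–177.
17. Vakulenko-Lagun, B., Qian, J., Chiou, S.H., Betensky, R.A., 2019. Nonidentifiability in the presence of factorization for truncated data. *Biometrika* **106**, 724–731.
18. van der Vaart, A.W., Wellner, J.A., 1996. *Weak Convergence and Empirical Processes.* Springer: New York.
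19. Wang, Y., Ying, A., Xu, R., 2022. Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836.
20. Wang, Y., Ying, A., Xu, R., 2025. Proximal survival analysis for dependent left truncation. arXiv:2512.21283.
21. Woodroofe, M., 1985. Estimating a distribution function with truncated data. *Ann. Statist.* **13**, 163–177.
22. Zhang, K., Zhang, J., Huang, B., Schölkopf, B., Glymour, C., 2016. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *Proc. 32nd Conference on Uncertainty in Artificial Intelligence.*
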